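# Optimal State Sampling for Block Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block policy mirror descent (BPMD) updates the policy at one sampled state per iteration. Lan, Li and Zhao showed that it can be accelerated when the stationary distribution $\nu^*$ of the optimal policy is approximately known. We determine how far this acceleration goes. For every $\nu^*$, the best worst-case iteration complexity is the value of an explicit convex program, up to absolute constants in the accuracy and the iteration count, and an additive term independent of the state space. It is attained by a static distribution, which is logarithmic in $\nu^*$ on frequent states, proportional to $\sqrt{\nu^*}$ on rare states, and zero on the rarest. The lower bound covers all mirror maps, and all sampling and stepsize rules that adapt to the observed first-order information. For tails of order $i^{-q}$, the complexity is $\Theta(\epsilon^{-1/(q-1)})$, and its dependence on the horizon changes form at $q=2$. Hybrid sampling needs $\Omega(\epsilon^{-q/(q-1)})$ iterations on large state spaces, whatever its switching point.

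## 1. Introduction

Let $(\mathcal S,\mathcal A,\mathcal P,c,\gamma)$ be a finite Markov decision process (MDP) with costs in $[0,1]$ and discount factor $\gamma\in[1/2,1)$. Its horizon is $H=1/(1-\gamma)\ge2$. A policy $\pi$ induces a transition matrix $P^\pi$ and a cost vector $c^\pi$, and its value functions are
$$V^\pi=(I-\gamma P^\pi)^{-1}c^\pi,\qquad Q^\pi(s,a)=c(s,a)+\gamma\textstyle\sum_{s'}\mathcal P(s'|s,a)V^\pi(s').$$
Let $\pi^*$ be an optimal policy with stationary distribution $\nu^*$. As in [1], the objective is $f(\pi)=\sum_s\nu^*(s)V^\pi(s)$. We measure accuracy by the normalized gap
$$\Delta(\pi)=(1-\gamma)[f(\pi)-f(\pi^*)]\in[0,1].$$

With uniform sampling, the BPMD method of Lan, Li and Zhao [1] reaches accuracy $\epsilon$ in $O(|\mathcal S|H\log(1/\epsilon))$ iterations. They also propose a hybrid scheme, which samples from an estimate of $\nu^*$ and later switches to the uniform distribution, and show that it can be faster. This leaves open how much can be gained from knowing $\nu^*$, and which scheme gains the most.

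Our answer is given in terms of
$$\ell(m)=\frac1{e^{(1+m)/H}-1},\qquad \Phi_\nu(\epsilon)=\min\Big\{\sum_s m_s:\ m\ge0,\ \sum_s\nu(s)\ell(m_s)\le\epsilon\Big\}.\tag{1.1}$$
Informally, $\nu(s)\ell(m)$ is the worst-case error due to a state $s$ that is updated about $m$ times.

**Related Literature.** Linear convergence of batch policy mirror descent is established in [2, 3]. Johnson, Pike-Burke and Rebeschini [4] obtain the rate $\gamma^k$ from a state-wise recursion, and show on a chain MDP that it is optimal. Goyal and Grand-Clément [5] use a chain to limit the acceleration of value iteration. These lower bounds concern batch methods and do not depend on $\nu^*$.

For partial updates, Laroche and Tachet des Combes [6] characterize the state weights under which policy updates converge. Rates for randomized asynchronous value iteration are stated through the smallest sampling probability [7]. The closest result to ours is [1, Section 3], which uses the smallest sampling probability on a subset of states and pays for all the mass outside that subset.

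Non-uniform sampling is classical in coordinate descent [8]. Square-root rules appear in its accelerated variants [9] and in the allocation of simulator samples [10], where they come from smoothness and variance. Our lower bound borrows two ideas from optimization: slowing a randomized method with a chain whose next link is hard to locate [11, 12], and considering methods that do not move without a gradient signal [13].

**Main Contributions.** First, we show that BPMD with any static sampling distribution $\rho$ satisfies
$$\mathbb E\Delta(\pi_k)\le26\textstyle\sum_s\nu^*(s)\,\ell(k\rho(s)/16).$$
Optimizing this bound gives
$$\rho(s)\propto\Big[2H\operatorname{arsinh}\sqrt{\nu^*(s)/\lambda}-1\Big]_+,$$
where $\lambda$ is set by the target accuracy.

Second, we prove a matching lower bound for every prescribed $\nu^*$. The least number of iterations $\mathsf K_{\nu^*}(\epsilon)$ over all adaptive block methods (Definition 3.1) satisfies
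$$c_0\Phi_{\nu^*}(\epsilon/c_0)-C_0H^2\log^3(H/\epsilon)\ \le\ \mathsf K_{\nu^*}(\epsilon)\ \le\ \lceil16\,\Phi_{\nu^*}(\epsilon/26)\rceil\tag{1.2}$$
for $\epsilon\le c_0$, where $c_0,C_0>0$ are absolute constants. Thus time-dependent, on-policy and history-dependent sampling gain only constants, once the first term dominates. We make no optimality claim when the additive term dominates, which happens roughly when fewer than $H$ states matter.

Third, we evaluate (1.2) for polynomial tails and show that hybrid sampling is polynomially suboptimal. This also corrects an exponent in [1] (Remark 4.1).

We are not aware of an earlier lower bound for block policy optimization that is tight as a function of $\nu^*$. Sections 2, 3 and 4 present the three contributions in order.

**Notation and Terminology.** We write $D^p_\pi(s)=\mathrm{KL}(p(\cdot|s)\,\|\,\pi(\cdot|s))$ and $[x]_+=\max\{x,0\}$. For a distribution $\nu$ with finite support $\mathcal S^*$, let $\mathfrak M(\nu)$ be the class of MDPs as above, with $\mathcal S\supseteq\mathcal S^*$ and $\nu^*=\nu$. With $z=(1+m)/H$, we will use the elementary bounds
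$$\max\Big\{\frac{e^{-z}}z,\ \frac1z-\frac12,\ \frac{(1+1/z)e^{-z}}2\Big\}\le\ell(m)\le\frac{e^{-z/2}}z\le H.\tag{1.3}$$

## 2. BPMD with Static Sampling

This section bounds the error of BPMD for an arbitrary static distribution, and then minimizes the bound.

### 2.1 A State-wise Convergence Bound

> **Algorithm 1** (BPMD [1]). Start from the uniform policy $\pi_0$. For $k=0,1,\dots$, draw $s_k\sim\rho$ and set
> $$\pi_{k+1}(\cdot|s_k)=\operatorname*{argmin}_{p(\cdot|s_k)}\ \eta_k\langle Q^{\pi_k}(s_k,\cdot),p(\cdot|s_k)\rangle+D^p_{\pi_k}(s_k).$$
> All other states keep their policy.

We use stepsizes satisfying
$$\eta_0\ge(1-\gamma)\log|\mathcal A|,\qquad\eta_k\ge\eta_{k-1}\big(1-\|\rho\|_\infty/2\big)^{-1}.\tag{2.1}$$

We need two facts from [1, Section 2.1]. The values are monotone: $V^{\pi_{k+1}}\le V^{\pi_k}$ at every state. Also, at $s=s_k$ and for every policy $p$,
$$V^{\pi_{k+1}}(s)\le\langle Q^{\pi_k}(s,\cdot),\pi_{k+1}(\cdot|s)\rangle\le\langle Q^{\pi_k}(s,\cdot),p(\cdot|s)\rangle+\frac{D^p_{\pi_k}(s)-D^p_{\pi_{k+1}}(s)}{\eta_k}.\tag{2.2}$$
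As in the batch analysis of [4], we keep these inequalities in vector form.

**Lemma 2.1.** *Let $R=\operatorname{diag}(\rho/2)$ and $B=I-R+\gamma RP^{\pi^*}$. Under (2.1),*
$$\mathbb E\Delta(\pi_k)\le2\,(\nu^*)^\top B^k\mathbf 1.$$

*Proof.* Let $e_k=\mathbb E[V^{\pi_k}-V^{\pi^*}]$ and $d_k=\mathbb E D^{\pi^*}_{\pi_k}$, both nonnegative vectors. The Bellman equation for $\pi^*$ gives
$$\langle Q^{\pi_k}(s,\cdot),\pi^*(\cdot|s)\rangle=V^{\pi^*}(s)+\gamma\big[P^{\pi^*}(V^{\pi_k}-V^{\pi^*})\big](s).$$
Apply (2.2) with $p=\pi^*$ when $s_k=s$, and monotonicity otherwise. Taking expectations,
$$e_{k+1}\le(I-2R)e_k+2\gamma RP^{\pi^*}e_k+(d_k-d_{k+1})/\eta_k.$$
Averaging this with $e_{k+1}\le e_k$ yields
$$e_{k+1}+d_{k+1}/(2\eta_k)\le Be_k+d_k/(2\eta_k).$$

Put $\eta_{-1}=\eta_0/2$ and $u_k=e_k+d_k/(2\eta_{k-1})$. By (2.1), $d_k/\eta_k\le(I-R)d_k/\eta_{k-1}\le Bd_k/\eta_{k-1}$, so $u_{k+1}\le Bu_k$. The claim follows since $B$ has nonnegative entries and $u_0\le(H+\log|\mathcal A|/\eta_0)\mathbf 1\le2H\mathbf 1$. ∎

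The quantity $(\nu^*)^\top B^k\mathbf 1$ is the survival probability of a killed random walk. We can bound it using only the stationarity of $\nu^*$.

**Theorem 2.1 (Static Sampling).** *For any $\rho$, any stepsizes satisfying (2.1), and any $k\ge1$,*
$$\mathbb E\Delta(\pi_k)\le26\sum_s\nu^*(s)\,\ell\big(k\rho(s)/16\big).$$

*Proof.* Write $r(s)=\rho(s)/2$ and $m(s)=k\rho(s)/16$. Let $X_0,X_1,\dots$ be the Markov chain with matrix $P^{\pi^*}$ and $X_0\sim\nu^*$. Let $\tau\ge1$ be independent of it, with $\mathbb P(\tau>n)=\gamma^n$. Given these, let $\xi_t\ge1$ be independent geometric variables with success probabilities $r(X_t)$, infinite if $r(X_t)=0$.

The matrix $B$ describes a walk that waits $\xi_t$ steps at $X_t$ and is killed at the end of its $\tau$-th wait. Hence
$$(\nu^*)^\top B^k\mathbf 1=\mathbb P\big(\textstyle\sum_{t<\tau}\xi_t>k\big).$$
We split this probability according to the event $E=\{\sum_{t<\tau}1/m(X_t)>2\}$.

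The terms with $m(X_t)\ge\tau$ contribute at most $1$ to the sum defining $E$. So on $E$,
$$\textstyle\sum_{t<\tau}\min\{1,1/m(X_t)\}\,\mathbb 1\{\tau>m(X_t)\}\ge1.$$
Every $X_t$ has law $\nu^*$, so Markov's inequality gives
$$\mathbb P(E)\le\textstyle\sum_s\nu^*(s)\min\{1,1/m(s)\}\,\mathbb E[\tau\mathbb 1\{\tau>m(s)\}].$$
For $m\ge0$ and $z=(1+m)/H$, we have $\min\{1,1/m\}\le2/(1+m)$ and
$$\mathbb E[\tau\mathbb 1\{\tau>m\}]=\gamma^{\lfloor m\rfloor}(\lfloor m\rfloor+H)\le e^{1-z}(m+H).$$
The product of these two bounds is at most $2e(1+1/z)e^{-z}\le11\ell(m)$, by (1.3).

Off $E$, we have $\sum_{t<\tau}1/r(X_t)\le k/4$. Condition on $(X,\tau)$ and set $\theta=\frac12\min_{t<\tau}r(X_t)$. A geometric variable with parameter $r\ge2\theta$ satisfies
$$\mathbb Ee^{\theta\xi}=\frac r{e^{-\theta}-1+r}\le\frac1{1-\theta/r}\le e^{2\theta/r}.$$
By Chernoff's bound, the conditional survival probability is at most $e^{-\theta k/2}\le\sum_{t<\tau}e^{-2m(X_t)}$. The last sum has expectation $H\sum_s\nu^*(s)e^{-2m(s)}$. Moreover $He^{-2m}\le2\ell(m)$, because $\ell(m)\ge\frac H{1+m}e^{-(1+m)/2}$.

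Together, $(\nu^*)^\top B^k\mathbf 1\le13\sum_s\nu^*(s)\ell(m(s))$. Lemma 2.1 completes the proof. ∎

**Remark 2.1.** Bounding $\ell$ by its largest value on a subset, and by $H$ elsewhere, gives a bound of the form in [1, Section 3]. The improvement comes from states updated between $1$ and $H$ times, for which $\ell(m)$ is of order $H/m$. In particular,
$$\mathbb E\Delta(\pi_k)\le\frac{416H}k\sum_{s\in\mathcal S^*}\frac{\nu^*(s)}{\rho(s)}.$$
The sum equals $|\mathcal S^*|$ both for $\rho=\nu^*$ and for uniform sampling on $\mathcal S^*$. For $\rho\propto\sqrt{\nu^*}$ it drops to $(\sum_s\sqrt{\nu^*(s)})^2$.

### 2.2 The Optimal Sampling Distribution

The program (1.1) can be solved in closed form.

**Lemma 2.2.** *For $\epsilon\in(0,1]$ there is $\lambda>0$ such that*
$$m_s=\Big[2H\operatorname{arsinh}\sqrt{\nu(s)/\lambda}-1\Big]_+\tag{2.3}$$
*satisfies $\sum_s\nu(s)\ell(m_s)=\epsilon$ and $\sum_sm_s=\Phi_\nu(\epsilon)$. With $z_s=(1+m_s)/H$,*
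$$\nu(s)\le\lambda\sinh^2(z_s/2),\qquad\nu(s)\ell(m_s)\le\lambda(1-e^{-z_s})/4,\tag{2.4}$$
*and both are equalities if $m_s>0$.*

*Proof.* The sum $\sum_s\nu(s)\ell(m_s)$ is continuous and nondecreasing in $\lambda$. Its limits are $0$ and $\ell(0)>1$, so it takes the value $\epsilon$.

The function $\ell$ is convex, with $\ell'(m)=-1/(4H\sinh^2(z/2))$. Thus $m_s$ minimizes $\nu(s)\ell(m)+\lambda m/(4H)$ over $m\ge0$. Summing over $s$ shows that no feasible vector has a smaller total. Finally, (2.4) follows from (2.3) and $\sinh^2(z/2)=(e^z-1)(1-e^{-z})/4$. ∎

Following [1], call $\hat\nu$ an *$M$-surrogate* if $\nu^*\le M\hat\nu$.

**Corollary 2.1.** *Let $\hat\nu$ be an $M$-surrogate and $\epsilon\in(0,1]$. Take $\rho\propto m$, where $m$ is given by Lemma 2.2 for $\hat\nu$ and accuracy $\epsilon/(26M)$. Under (2.1), $\mathbb E\Delta(\pi_k)\le\epsilon$ for all $k\ge16\,\Phi_{\hat\nu}(\epsilon/(26M))$.*

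*Proof.* We have $k\rho(s)/16\ge m_s$, and $\ell$ is decreasing. Apply Theorem 2.1. ∎

## 3. Lower Bounds for Adaptive Sampling

We now show that Corollary 2.1 cannot be improved by changing the mirror map, the stepsizes or the sampling rule.

**Definition 3.1 (Block Method).** A block method knows $\mathcal S,\mathcal A,\gamma$ and $\nu^*$, starts from the uniform policy, and may be randomized. At iteration $k$ it does the following, using all its past observations.

1. It observes $P^{\pi_k}$ and $c^{\pi_k}$, and selects a state $s_k$.
2. It observes $Q^{\pi_k}(s_k,\cdot)$ exactly.
3. If this vector is constant across actions, it keeps its policy. Otherwise it may replace $\pi_k(\cdot|s_k)$ by any distribution.

We denote by $\mathsf K_\nu(\epsilon)$ the least $k$ for which some block method has $\mathbb E\Delta(\pi_k)\le\epsilon$ throughout $\mathfrak M(\nu)$.

The definition includes BPMD with any Bregman divergence and history-dependent stepsizes. Step 1 reveals the whole value function and the stationary distribution of $\pi_k$, so on-policy sampling is also included. It excludes methods that inspect the kernel $\mathcal P$ directly, or read $Q^{\pi_k}$ at all states without charge.

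### 3.1 A Family of Hard Instances

The construction hides paths inside groups of states of similar mass. A path of $L$ states with stationary flow $\phi$ occupies mass about $L\phi$. Uncovering it takes about $L$ updates per state, and until then it causes an error of about $H\phi e^{-O(L/H)}$. The ratio of error to mass is the source of $\ell$.

Fix $\nu$. A family of disjoint nonempty groups $G\subset\mathcal S^*$ is *admissible* if its total mass is at most $1/2$, and $\nu$ varies by a factor of at most $2$ within each group. Define
$$L_G=|G|,\qquad\phi_G=\min_{s\in G}\nu(s),\qquad F=\sum_G\phi_G,\qquad a_G=H\phi_Ge^{-6L_G/H}.$$
The remaining states of $\mathcal S^*$ form the *pool* $\mathcal S_0$. Its mass $p_0$ satisfies $p_0\ge1/2\ge F$.

Order each group as $x_{G,1},\dots,x_{G,L_G}$. The *entry* $x_{G,L_G}$ is fixed in advance. The other states are ordered uniformly at random, independently across groups. Define a kernel $T$ on $\mathcal S^*$ as follows.

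- The state $x_{G,i}$ is left with probability $\phi_G/\nu(x_{G,i})$. On leaving, the chain moves to $x_{G,i-1}$ if $i\ge2$, and to a draw from $\nu(\cdot|\mathcal S_0)$ if $i=1$.
- From a pool state, the chain moves to the entry of $G$ with probability $\phi_G/p_0$. With the remaining probability it moves to a draw from $\nu(\cdot|\mathcal S_0)$.

Under $\nu$, every state of $G$ has inflow and outflow $\phi_G$, and the pool has inflow and outflow $F$. Hence $\nu^\top T=\nu^\top$.

Add one state $\bot$, take an integer $A\ge H/\min_{s\in\mathcal S^*}\nu(s)$ as the number of actions, and put
$$P_{\rm go}(s,\cdot)=\gamma T(s,\cdot)+(1-\gamma)\nu,\qquad P_{\rm idle}=\gamma\delta_\bot+(1-\gamma)\nu.$$
The MDP is given by the following table.

| State | Cost | Transition |
|---|---|---|
| pool state $s$, any action | $0$ | $P_{\rm go}(s,\cdot)$ |
| $\bot$, any action | $1$ | $P_{\rm idle}$ |
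| group state $s$, action $1$ | $1$ | $P_{\rm go}(s,\cdot)$ |
| group state $s$, other actions | $1$ | $\big(AP_{\rm idle}-P_{\rm go}(s,\cdot)\big)/(A-1)$ |

The last row is a probability distribution by the choice of $A$. It makes the uniform policy have transition exactly $P_{\rm idle}$ at every group state, so this policy reveals nothing about the orders.

**Lemma 3.1.** *The MDP belongs to $\mathfrak M(\nu)$, and every policy $\pi$ has the following properties.*

*(a) If $i\ge2$ and $\pi$ is uniform at $x_{G,i}$ and $x_{G,i-1}$, then $Q^\pi(x_{G,i},a)=V^\pi(\bot)$ for all $a$.*

*(b) If $\mathcal U$ is the set of groups at whose entry $\pi$ is uniform, then*
$$\Delta(\pi)\ge\frac1{11(1+HF)^2}\sum_{G\in\mathcal U}a_G.$$

*Proof.* At a group state, $\pi$ has transition $P_{\rm idle}+y(s)(P_{\rm go}(s,\cdot)-P_{\rm idle})$, where
$$y(s)=\frac{A\pi(1|s)-1}{A-1}\in[-1,1].$$
Set $y=1$ on the pool, $\beta=\gamma^2$, and $U(s)=V^\pi(\bot)-V^\pi(s)$ for $s\in\mathcal S^*$. Since $(P_{\rm idle}-P_{\rm go}(s,\cdot))V^\pi=\gamma(TU)(s)$, the Bellman equations become
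$$U(s)=\mathbb 1\{s\in\mathcal S_0\}+\beta y(s)(TU)(s),\qquad V^\pi(\bot)=H-\gamma\nu^\top U.\tag{3.1}$$
At a group state, and for $a\ne1$,
$$Q^\pi(s,1)=V^\pi(\bot)-\beta(TU)(s),\qquad Q^\pi(s,a)=V^\pi(\bot)+\frac{\beta(TU)(s)}{A-1}.\tag{3.2}$$
If $\pi$ is uniform at a group state, then $y$ and $U$ vanish there. This proves (a).

Let $U^*$ correspond to $y\equiv1$. Expanding (3.1) as a Neumann series shows $|U|\le U^*$. By (3.2), the policy that always plays action $1$ is greedy for its own Q-function, so it is optimal. It has stationary distribution $\nu$, which is unique because every step restarts from $\nu$ with probability $1-\gamma$.

For (b), let $W=U^*-U\ge0$. By (3.1), $\Delta(\pi)=(1+\gamma)\nu^\top W/H$. Both $U^*$ and $W$ are constant on the pool, with values $U_0^*$ and $W_0$. Put
$$d=1-\beta+\beta F/p_0\le2(1+HF)/H.$$
Equation (3.1) at a pool state gives
$$dU_0^*\ge1,\qquad d\,p_0W_0=\beta\textstyle\sum_G\phi_GW(x_{G,L_G}).$$

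Under $T$, the passage from the entry of $G$ to the pool takes expected time $\nu(G)/\phi_G\le2L_G$. For $G\in\mathcal U$, Jensen's inequality therefore gives
$$W(x_{G,L_G})=U^*(x_{G,L_G})\ge\beta^{2L_G}U_0^*\ge e^{-6L_G/H}/d,$$
where we used $-\log\gamma\le1.5/H$. Hence
$$\Delta(\pi)\ge\frac{(1+\gamma)p_0W_0}H\ge\frac{(1+\gamma)\gamma^2}{4(1+HF)^2}\sum_{G\in\mathcal U}a_G.$$
Finally, $(1+\gamma)\gamma^2/4\ge3/32>1/11$. ∎

Next we bound the work needed to change the policy at an entry. Fix $k$, and let $N_G$ be the number of iterations $t<k$ with $s_t\in G$. For the rest of this section, probabilities include the random orders.

**Lemma 3.2.** *For every block method and every group $G$,*
$$\mathbb P(\pi_k\text{ is not uniform at the entry of }G)\le4\,\mathbb EN_G/L_G^2.$$

*Proof.* Say that $x_{G,i}$ is *found* once it is selected at a time when $x_{G,1},\dots,x_{G,i-1}$ are already found. By induction, the policy is uniform at all unfound group states. Indeed, if such a state is selected and is not next in its group, then Lemma 3.1(a) applies and the method cannot move.

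Fix the internal randomness of the method. We claim that its observations are determined by the record of which iterations found a new state. This also follows by induction:

- The costs are known, and so are the rows of $P^{\pi_t}$ at $\bot$, in the pool and at unfound states.
- The record determines the transitions at every found state. It therefore determines $P^{\pi_t}$ and $V^{\pi_t}$.
- If $s_t$ is a group state that remains unfound, then $Q^{\pi_t}(s_t,\cdot)\equiv V^{\pi_t}(\bot)$. Otherwise this vector is computed from known transitions.

Thus the method only asks questions of the form "is this the next state of its group?". Given the answers, the next state is uniform among the unfound non-entry states not rejected since the last find in that group, as long as such states remain.

Consider the stage of $G$ that begins with $n\ge1$ candidates. Let $\alpha_j$ be the probability that a $j$-th distinct candidate is tried in this stage before time $k$. The probability that this trial occurs and succeeds is $\sigma_j=\alpha_j/(n-j+1)$. Since $\alpha_{j+1}\le\alpha_j-\sigma_j=(n-j)\sigma_j$, the sequence $\sigma_j$ is nonincreasing. By Chebyshev's sum inequality, the expected number of trials in the stage is at least
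$$\sum_{j=1}^n\alpha_j=\sum_{j=1}^n(n-j+1)\sigma_j\ge\frac{n+1}2\sum_{j=1}^n\sigma_j.$$

To find the entry, the method must complete the stages $n=L_G-1,\dots,1$ and then select the entry. Therefore
$$\mathbb EN_G\ge\Big(1+\sum_{n=1}^{L_G-1}\frac{n+1}2\Big)\mathbb P(\text{entry found})\ge\frac{L_G^2}4\,\mathbb P(\text{entry found}).\qquad∎$$

Lemmas 3.1 and 3.2 immediately give the following bound.

**Proposition 3.1.** *For every admissible family and every block method,*
$$\mathbb E\Delta(\pi_k)\ge\frac1{11(1+HF)^2}\sum_Ga_G\Big[1-\frac{4\,\mathbb EN_G}{L_G^2}\Big]_+.$$
*In particular, the expected gap on some fixed MDP in $\mathfrak M(\nu)$ is at least the right-hand side.*

### 3.2 Optimality of Static Sampling

We choose the group sizes from the optimal allocation (2.3). With this choice, no group offers the method an unusually large reduction of the error bound per iteration.

**Theorem 3.1 (Lower Bound for Every $\nu^*$).** *There are absolute constants $c_0,C_0>0$ with the following property. For every $\nu$, every $\gamma\in[1/2,1)$, every $\epsilon\in(0,1]$, every block method, and every*
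$$k\le c_0\Phi_\nu(\epsilon)-C_0H^2\log^3(H/\epsilon),$$
*some MDP in $\mathfrak M(\nu)$ has $\mathbb E\Delta(\pi_k)>c_0\epsilon$. Consequently, (1.2) holds.*

*Proof.* Take $\lambda,m_s,z_s$ from Lemma 2.2, and define
$$\kappa=\lambda/H,\qquad w(s)=\min\{H\nu(s),\ \kappa(1+m_s)\}.$$
By (1.3) and (2.4), $w(s)\ge\nu(s)\ell(m_s)$. If $m_s>0$, then $H\nu(s)\ge\kappa(1+m_s)^2/4$. Hence $w(s)\ge\kappa m_s/4$ for all $s$. Averaging the two bounds gives
$$\textstyle\sum_sw(s)\ge\epsilon/2+\kappa\Phi_\nu(\epsilon)/8.\tag{3.3}$$

*Step 1: the groups.* Rank $\mathcal S^*$ by decreasing mass and keep the states of even rank. Their total mass is at most $1/2$. Divide them into levels, where level $j\in\mathbb Z$ contains those with $2^{j-1}\lambda<\nu(s)\le2^j\lambda$.

In each nonempty level, let $b$ be the smallest value of $1+m_s$, and let $L=\lceil b/12\rceil$. Cut the level into groups of size $L$, discarding fewer than $L$ states. The resulting family is admissible. By concavity of $\operatorname{arsinh}$, every state of the level satisfies
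$$b\le1+m_s\le\sqrt2\,b\le17L.\tag{3.4}$$
By (1.3), this gives $H/L\le17/z_s\le17(\ell(m_s)+1/2)$. Therefore
$$HF\le\sum_G\sum_{s\in G}\nu(s)\frac H{L_G}\le17(\epsilon+1/4)\le22.$$

*Step 2: the error from each group.* Let $w(G)=\sum_{s\in G}w(s)$. By (3.4), $w(G)\le17\kappa L_G^2$. We claim that $a_G\ge e^{-3}w(G)/4$.

If $L_G=1$, this follows from $w(s)\le H\nu(s)$ and $H\ge2$. If $L_G\ge2$, then $b>12$ and $L_G\le b/6$, so $w(G)\le\kappa b^2/4$. The lightest state $s$ of $G$ has $m_s>0$ and $6L_G/H\le z_s/2+3$. Using (2.4) and $\sinh(z/2)\ge(z/4)e^{z/4}$, we get
$$a_G\ge e^{-3}H\lambda\sinh^2(z_s/2)\,e^{-z_s/2}\ge e^{-3}\kappa b^2/16,$$
which proves the claim.

Since $\sum_GN_G\le k$, Proposition 3.1 now yields
$$\mathbb E\Delta(\pi_k)\ge c_1\Big(\sum_Gw(G)-68\kappa k\Big),\qquad c_1=\frac{e^{-3}}{44\cdot23^2}.\tag{3.5}$$

*Step 3: the discarded weight.* The weight $w(s)$ is nondecreasing in $\nu(s)$. So the states of even rank carry weight at least $\frac12\sum_sw(s)-\frac12\max_sw(s)$. By (2.3), $\max_sw(s)=O(\kappa H\log(2+1/\lambda))$.

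A level loses states only if $b>12$. In that case it loses weight at most
$$\kappa b^2\le4\kappa H^2\operatorname{arsinh}^2(2^{j/2}).$$
Nonempty levels have $j\le1+\log_2(1/\lambda)$. Also, $\operatorname{arsinh}^2(2^{j/2})$ is at most $2^j$ for $j\le0$, and is $O(j^2)$ for $j\ge1$. Summing over levels and using (3.3), we obtain for an absolute constant $C_1$
$$\sum_Gw(G)\ge\frac\epsilon4+\frac{\kappa\Phi_\nu(\epsilon)}{16}-C_1\kappa H^2\log^3(2+1/\lambda).$$

To remove $\lambda$ from the logarithm, let $u=\epsilon/(H\lambda)$. Then $\kappa H^2u=\epsilon$ and $2+1/\lambda\le(2+u)H/\epsilon$. Since $\log^3(2+u)$ grows sublinearly and $H/\epsilon\ge2$, there is an absolute constant $C_2$ with
$$C_1\log^3(2+1/\lambda)\le C_2\log^3(H/\epsilon)+u/8.$$
Substituting into (3.5) gives
$$\mathbb E\Delta(\pi_k)\ge\frac{c_1\epsilon}8+c_1\kappa\Big[\frac{\Phi_\nu(\epsilon)}{16}-C_2H^2\log^3(H/\epsilon)-68k\Big].$$
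The first assertion follows with $c_0=c_1/9$ and $C_0=C_2/68$. Applying it at accuracy $\epsilon/c_0$, together with Corollary 2.1 for $M=1$, gives (1.2). ∎

Theorem 2.1 is also tight for each individual $\rho$, provided similar states are plentiful. Under the same condition, varying the distribution over time gains only constants over sampling from its average.

**Corollary 3.1 (Pre-specified Sampling).** *Let a block method draw $s_t$ from pre-specified distributions $\rho_t$, and put $m_s=\sum_{t<k}\rho_t(s)$. Suppose that $\max_s\nu(s)\le1/H$, and that each $s\in\mathcal S^*$ shares its pair $(\nu(s),m_s)$ with at least $16(1+m_s)$ states. Then, for an absolute constant $c_2>0$, some MDP in $\mathfrak M(\nu)$ has*
$$\mathbb E\Delta(\pi_k)\ge c_2\min\Big\{1,\sum_s\nu(s)\ell(96m_s)\Big\}.$$

*Proof.* In a class of $n$ states with a common pair and count $m$, form $\lfloor n/(2L)\rfloor$ groups of size $L=\lfloor8m\rfloor+1$. They cover between a quarter and a half of the class, and each has $4\,\mathbb EN_G/L^2\le1/2$. By (1.3),
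$$\textstyle\sum_Ga_G\ge\frac{e^{-3}}{32}\sum_s\nu(s)\ell(96m_s).$$
Groups with $L_G\ge H$ contribute at most $1/2$ to $HF$. If the other groups contribute at most $1$, apply Proposition 3.1. Otherwise, apply it to a subfamily of those other groups with $HF\in[1,2]$, which exists since each $H\phi_G\le1$. That subfamily has $\sum_Ga_G\ge e^{-6}$. ∎

**Remark 3.1.** The hard instances have many actions, but only two distinct ones. The lower bounds therefore also hold with two actions, if the initial policy plays action $1$ with probability $1/A$. We do not claim them for two actions together with a uniform start.

## 4. Application to Polynomial Tails

We now turn to the setting in which [1] demonstrates acceleration. Let $\hat\nu(i)\propto i^{-q}$ on $\{1,\dots,N\}$, with $q>1$, and consider all MDPs for which $\hat\nu$ is an $M$-surrogate. In this section, constants depend only on $q$, and $\asymp$ denotes equality up to such constants. Table 1 summarizes the result.

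| Tail exponent | Optimal sampling, $\Theta(\cdot)$ | Hybrid sampling, $\Omega(\cdot)$ |
|---|---|---|
| $1<q<2$ | $(H/\delta)^{1/(q-1)}$ | $\min\{N,(H/\delta)^{q/(q-1)}\}$ |
| $q=2$ | $(H/\delta)\log^2H$ | $\min\{N,(H/\delta)^2\}$ |
| $q>2$ | $H\,\delta^{-1/(q-1)}$ | $\min\{N,(H/\delta)^{q/(q-1)}\}$ |

*Table 1. Worst-case number of iterations to reach $\mathbb E\Delta\le\epsilon$, where $\delta=\epsilon/M$.*

**Theorem 4.1 (Polynomial Tails).** *There are $c_q,C_q>0$ such that the following hold whenever $M\ge1$, $\epsilon\le c_qH^{-2(q-1)}$ and $N\ge C_q(H^2/\delta)^{1/(q-1)}$.*

*I. The least worst-case iteration complexity of a block method is given by the middle column of Table 1. The distribution of Corollary 2.1 attains it.*

*II. A block method that draws each state from either $\hat\nu$ or the uniform distribution on $\{1,\dots,N\}$ obeys the lower bound in the last column. This holds even if it chooses between the two adaptively.*

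*Proof.* Let $n_0$ be the largest index with $\hat\nu(\{i\ge n_0\})\ge1/M$. Then $n_0=O(M^{1/(q-1)})$, so $n_0<N$ and this tail mass is at most $(1+2^q)/M$. Define
$$\nu=\tfrac12\hat\nu+\tfrac12\hat\nu(\cdot\,|\,i\ge n_0).$$
We have $\nu\le M\hat\nu$, and $\nu(i)\asymp Mi^{-q}$ for $i\ge n_0$. If $M=1$, then $\nu=\hat\nu$.

*Part I.* In (2.3), write $\lambda=Mn^{-q}$ and $\bar n=nH^{2/q}$. Suppose for now that $n/n_0$ and $N/\bar n$ exceed a large constant. By (2.3) and (2.4), for $n_0\le i\le\bar n$,
$$z_i\asymp\log\big(1+(n/i)^{q/2}\big),\qquad\nu(i)\ell(m_i)\asymp\lambda\min\{1,(n/i)^{q/2}\}.$$
The upper estimates also hold for $i<n_0$. Moreover, $m_i\asymp Hz_i$ from $n_0$ up to a small constant multiple of $\bar n$, and $m_i=0$ beyond a large constant multiple of $\bar n$. The states $i>\bar n$ contribute $O(HM\bar n^{1-q})=O(\lambda nH^{2/q-1})$ to the error. Summing,
$$\sum_im_i\asymp HnI,\qquad\sum_i\nu(i)\ell(m_i)\asymp Mn^{1-q}I,$$
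where
$$I=1+\int_1^{H^{2/q}}t^{-q/2}\,dt\asymp\begin{cases}H^{2/q-1},&q<2,\\ \log H,&q=2,\\ 1,&q>2.\end{cases}$$

The error is monotone in $n$. It therefore equals a given constant multiple $\epsilon'$ of $\epsilon$ at some $n\asymp(I/\delta)^{1/(q-1)}$. Our hypotheses place this $n$ in the assumed range, because $H^{2/q}I^{1/(q-1)}=O(H^{2/(q-1)})$. Thus
$$\Phi_\nu(\epsilon')\asymp HI^{q/(q-1)}\delta^{-1/(q-1)},$$
which is the middle column of Table 1.

Since $\delta\le\epsilon\le c_qH^{-2(q-1)}$, this quantity is $\Omega(H^2\epsilon^{-1/(2q-2)})$, while $\log(H/\epsilon)=O(\log(1/\epsilon))$. For small $c_q$ it dominates the additive term in (1.2), and the lower bound follows. For the upper bound, repeat the computation for $\hat\nu$ at accuracy $\delta/26$, and apply Corollary 2.1.

*Part II.* Choose an integer $n\asymp(H/\delta)^{1/(q-1)}$ with $n_0\le n\le N/2$ and
$$100e^3\epsilon\le H\nu(\{n+1,\dots,2n\})\le1.$$
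Make each of the states $n+1,\dots,2n$ a group of size one. Then $\mathbb EN_G\le k(\hat\nu(n)+1/N)$. If this is at most $1/8$, Proposition 3.1 gives
$$\mathbb E\Delta(\pi_k)\ge e^{-3}HF/88>\epsilon.$$
Reaching accuracy $\epsilon$ therefore requires $k=\Omega(\min\{n^q,N\})$. ∎

**Remark 4.1 (The $\sqrt{|\mathcal S|}$ Acceleration).** Fix $\gamma$, and take $M$ and $1/\epsilon$ of order $N^{(q-1)/4}$. The corollary on polynomial tails in [1, Section 3.1] states that hybrid sampling then needs $\tilde O(\sqrt N)$ iterations. Theorem 4.1 shows that it needs $\Omega(N^{\min\{1,q/2\}})$ in the worst case.

The discrepancy comes from one exponent. The proof in [1] computes a tail mass of order $N^{-(q-1)/(2q)}$, which supports the statement with $(q-1)/(4q)$ in place of $(q-1)/4$. Theorem 4.1 settles both versions:

- With the printed exponents, the optimal complexity is $\Theta(\sqrt N)$. The announced acceleration is achieved by the distribution (2.3), and no block method improves on it.
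- With the corrected exponents, the bound $\tilde O(\sqrt N)$ for hybrid sampling is tight up to logarithms, while the optimal complexity is $\Theta(N^{1/(2q)})$.
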